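# The shape of the disparate impact frontier

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how the cost of a disparate impact constraint can grow as its threshold is raised. For linear fairness measures this curve is convex, but for the ratio behind the four-fifths rule it need not be. We determine, up to vertical scale, which curves occur, and find three different answers. First, over convex classes of classifiers, the possible arcs are those of finite cross-ratio variation. Second, for Bayes-optimal classifiers they are the differences of convex functions, and their total concavity has a bound independent of the instance space. Third, when the sensitive feature is an input, the curve is characterised by one four-point inequality on its slope. All three results rest on a two-sided bound on the chords of the curve.

## 1 Introduction

Suppose an employer must hire from one group at no less than $\tau$ times the rate at which it hires from another. The four-fifths rule sets $\tau=0.8$. A regulator reviewing this number would like to know how the loss in accuracy depends on it. Must each further increase cost more than the last? Could the whole cost of parity be incurred between $0.79$ and $0.81$?

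Menon and Williamson (2017) call the loss, as a function of $\tau$, the *fairness frontier*. They show that each disparate impact constraint is a cost-sensitive constraint, and that cost-sensitive fairness measures have convex frontiers. They also warn that convexity does not carry over to disparate impact, whose cost parameter moves with $\tau$.

This paper asks what takes its place: **which curves are disparate impact frontiers?** The answer depends on the classifiers available, and we make three contributions.

- **C1:** for convex classes of classifiers, we characterise the arcs of frontiers by how much they distort cross-ratios (Proposition 4).
- **C2:** for Bayes-optimal classifiers, we show that every frontier is a difference of convex functions, and that every such curve with slope bounded away from zero occurs (Propositions 6, 7).
- **C3:** when the sensitive feature is an input, we give a necessary and sufficient condition on the entire frontier, assuming only that it vanishes near $\tau=0$ (Proposition 9).

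Each family is strictly smaller than the one before. For example, moving from $0.79$ to $0.81$ can incur the entire cost of parity for a Bayes-optimal classifier. If that classifier sees the sensitive feature, the same move incurs less than 13% of it (Corollary 10).

## 2 Background and notation

### 2.1 Fairness-aware learning

Let $X$ be an instance, $Y$ a binary target and $\bar Y$ a binary sensitive feature. Write $\eta(x)=\mathbb P(Y=1\mid X=x)$, fix a cost $c\in(0,1)$, and put $u=\eta-c$. A randomised classifier $f$ accepts $x$ with probability $f(x)$. Its cost-sensitive risk is a constant minus the *utility* $U(f)=\mathbb E[uf]$.

Let $P_j$ be the law of $X$ given $\bar Y=j$ (demographic parity), or given $\bar Y=j,\,Y=1$ (equality of opportunity). Our numbered results hold for either choice. Let $p_j$ be the density of $P_j$ with respect to the law of $X$. The two acceptance rates are
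$$a(f)=\mathbb E[p_0f],\qquad b(f)=\mathbb E[p_1f].$$
The *disparate impact* (DI) factor is $a/b$. Its symmetrised version is at least $\tau\in[0,1]$ when
$$a(f)\ge\tau\, b(f)\quad\text{and}\quad 1-a(f)\ge\tau\,(1-b(f)).\tag{1}$$

### 2.2 The disparate impact frontier

A *convex class* is a convex set $\mathcal F$ of classifiers that contains the constants and whose set of triples $(a,b,U)$ is closed. Mixtures over a hypothesis class (Agarwal et al., 2018) are the motivating example. The frontier is
$$F(\tau)=\max_{f\in\mathcal F}U(f)-\max\{U(f): f\in\mathcal F\text{ satisfies (1)}\}.$$
In the *Bayes setting*, $\mathcal F$ consists of all measurable classifiers, and closedness follows from weak* compactness. The *aware setting* is the Bayes setting with $\bar Y$ a function of $X$, so that $p_0p_1=0$.

We assume that some unconstrained maximiser of $U$ has $a\le b$. This loses nothing, since replacing $(f,u)$ by $(1-f,-u)$ preserves $F$. The second constraint in (1) can then be dropped. Indeed, it holds whenever $a\le b$, and a classifier with $a>b$ can be mixed with that maximiser until $a=b$ without losing utility.

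For $\tau<1$, the classifier $f\equiv1$ satisfies the remaining constraint strictly. By Lagrange duality, a feasible $f_\tau$ is therefore optimal if and only if, for some $\lambda_\tau\ge0$,
$$f_\tau\in\operatorname*{Argmax}_{f\in\mathcal F}\;U(f)+\lambda_\tau\big(a(f)-\tau b(f)\big),\qquad \lambda_\tau(a_\tau-\tau b_\tau)=0.\tag{2}$$
Here $a_\tau=a(f_\tau)$ and $b_\tau=b(f_\tau)$. We fix an arbitrary such pair $(f_\tau,\lambda_\tau)$ for each $\tau<1$.

We use the following terms.

- The *active interval* is $I=\{\tau:0<F(\tau)<F(1)\}$. An *arc* is the restriction of $F$ to a compact subinterval of $I$.
- $S(s,t)$ is the slope of the chord between $s$ and $t$. A function is *regular* on an interval if its chord slopes there lie between two positive constants.
- A *ramp* is zero on $[0,\tau_0]$, regular on $[\tau_0,\tau_1]$ and constant on $[\tau_1,1]$, where $0<\tau_0<\tau_1\le1$.
- A function is *attainable* if some positive multiple of it is a frontier.

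### 2.3 Existing work on frontiers

Convexity is known for cost-sensitive measures (Menon and Williamson, 2017, Lemma 7) and for linear disparity measures generally (Zeng et al., 2024). For ratio constraints at a fixed threshold, Celis et al. (2019) give algorithms and Yang et al. (2025) give the Bayes-optimal classifiers. Liang et al. (2021) and Wilms and Heitz (2026) describe the decision rules lying on various frontiers, and Tang et al. (2023) study continuity under equalised odds. To our knowledge, the curves that DI frontiers can trace have not been characterised.

## 3 Frontiers of convex classes

We start with what follows from convexity of $\mathcal F$ alone. Proofs are in Appendix A.

### 3.1 Chords and multipliers

**Lemma 1.** Fix any distribution and convex class. For $0\le s<t<1$,
$$\lambda_sb_t\le S(s,t)\le\lambda_tb_s.\tag{3}$$

Define the *marginal cost* $h_\tau=\lambda_\tau b_\tau$, and the ratio $\rho_\tau=\lambda_\tau/b_\tau$.

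**Lemma 2.** Fix any distribution and convex class. Then $F$ is continuous, $F(\tau)=\int_0^\tau h$, and every arc is regular. On $I$ we have $\lambda_\tau,b_\tau>0$ and $a_\tau=\tau b_\tau$, and $\rho$ is non-decreasing.

Convexity would say that $h$ is non-decreasing. What holds instead is that $h/b^2=\rho$ is non-decreasing, which gives the following.

**Corollary 3.** For $s<t$ in $I$, we have $b_t/b_s\le\sqrt{h_t/h_s}$.

Thus, if the marginal cost falls by a factor of four, the acceptance rate of the favoured group has at least halved.

### 3.2 The frontier and cross-ratios

For a strictly increasing function $H$ and points $t_1<t_2<t_3<t_4$, let
$$\chi(t_1,t_2,t_3,t_4)=\log\frac{S(t_1,t_2)\,S(t_3,t_4)}{S(t_1,t_3)\,S(t_2,t_4)}.$$
This is the logarithm of the factor by which $H$ changes the cross-ratio of the four points. It vanishes when $H$ is linear-fractional. The *cross-ratio variation* $\mathrm{CR}(H;J)$ is the supremum of $\sum|\chi|$ over finite families of quadruples in $J$ whose spans $(t_1,t_4)$ are disjoint.

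**Proposition 4.**

(a) For any distribution and convex class, every arc has finite cross-ratio variation. Specifically, $\mathrm{CR}(F;[s,t])\le\log(\rho_t/\rho_s)$.

(b) Every ramp $H$ with $\mathrm{CR}(H;[\tau_0,\tau_1])<\infty$ is attainable by a convex class on a three-point instance space.

Hence regularity and finite cross-ratio variation are the only restrictions on an arc.

### 3.3 Relation to existing work

The formula $F'=\lambda b$ is an envelope identity of a familiar kind (Milgrom and Segal, 2002). Cross-ratio distortion is a standard tool in one-dimensional dynamics, where it is used to weaken Denjoy's assumption that $\log H'$ has bounded variation (Hu and Sullivan, 1997). We borrow the notion from there, along with the idea of separating the two conditions by a Zygmund-class function. The next section shows that Denjoy's condition is exactly what Bayes-optimality imposes on an arc.

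## 4 Bayes-optimal frontiers

Call a function *DC* if it is a difference of two Lipschitz convex functions. Equivalently, it is an integral of a function of bounded variation.

### 4.1 A bound on total concavity

In the Bayes setting, (2) is solved pointwise by thresholding $u+\lambda_\tau(p_0-\tau p_1)$ at zero. This yields a second monotone quantity,
$$b^+_\tau=\mathbb E\big[p_1f_\tau\,\mathbf 1[u>0]\big].$$
It is the mass of the favoured group that is accepted both without the constraint and at level $\tau$.

**Lemma 5.** In the Bayes setting, for $s<t$ in $I$,
$$b_s^+-b_t^+\ge b_t\cdot\max\{\lambda_s/\lambda_t-1,\,0\}.$$

So the multiplier can fall only at the expense of $b^+$, which never recovers. This limits how far the frontier can depart from convexity.

**Proposition 6.** Fix any distribution with $P_0\ne P_1$, and let
$$L=\frac{\mathbb E|\eta-c|}{\mathrm{TV}(P_0,P_1)},$$
where TV is total variation distance. In the Bayes setting, $F$ is $L$-Lipschitz, and there is a non-decreasing $V:[0,1]\to[-2L,2L]$ such that $F(\tau)+\int_0^\tau V$ is convex. In particular, $F$ is DC.

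In words, all the decreases of the marginal cost add up to at most $4L$, whatever the instance space. If $P_0=P_1$, then $F\equiv0$.

**Example 1.** Take two instances, with $P_0=(\tau_0,1-\tau_0)$, $P_1=(1,0)$ and
$$U(f)\propto(\tau_1-\tau_0)f(x_1)-(1-\tau_0)f(x_2),\qquad \tau_0<\tau_1<1.$$
Then $F$ rises linearly on $[\tau_0,\tau_1]$ and is constant on either side. As $\tau_1\downarrow\tau_0$, the ratio of the drop in slope to $L$ tends to one. So Proposition 6 is tight to within a factor of four.

### 4.2 Attaining a given curve

**Proposition 7.** Let $H(\tau)=\int_0^\tau h$, where $h$ vanishes outside $[\tau_0,\tau_1]\subset(0,1]$. Suppose that on this interval $\tau h(\tau)$ is the product of a non-decreasing and a non-increasing function, both non-negative. Then $H$ is attainable in the Bayes setting. Consequently, **a ramp is attainable in the Bayes setting if and only if it is DC.**

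**Corollary 8.**

(a) Every continuous non-decreasing $H$ with $H(0)=0$ and $H(1)=1$ is a uniform limit of normalised Bayes frontiers $F/F(1)$.

(b) The ramp on $[\frac12,1]$ with slope $3+\sum_{k\ge0}2^{-k}\cos(2^k\tau)$ is attainable by a convex class, but not in the Bayes setting.

Two consequences are worth noting. First, by (a), no reparametrisation of the DI factor makes all frontiers convex. Second, a frontier can be strictly concave on $[\tau_0,1]$. Minimising the risk minus a positive multiple of the symmetrised DI factor then returns only the two endpoints of the tradeoff.

### 4.3 Relation to existing work

On a finite instance space, $F$ is the value of a linear program with a parameter in one row. Such values are piecewise rational, and Boveroux et al. (2026) show that they are quasi-concave. Neither fact bounds the variation of the slope uniformly in the number of instances. Corollary 8(b) shows that convex duality alone cannot give Proposition 6 either.

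## 5 Frontiers when the sensitive feature is an input

### 5.1 A round-trip inequality

In the aware setting, the relevant quantity is the slope of the frontier against $\log\tau$, namely $R(\tau)=\tau F'(\tau)$. We consider frontiers that vanish near zero. This holds whenever an unconstrained optimum accepts a positive fraction of group 0.

**Proposition 9.** Let $H:[0,1]\to\mathbb R$ vanish near $0$. Then $H$ is attainable in the aware setting if and only if $H(\tau)=\int_0^\tau R(\sigma)\,d\sigma/\sigma$ for a bounded measurable $R:(0,1)\to[0,\infty)$ such that, for all $s<t$ and $s'<t'$,
$$\min\{R(t),R(s')\}\;\le\;\frac ts\cdot\frac{t'}{s'}\cdot\max\{R(s),R(t')\}.\tag{4}$$

To read (4), plot $R$ on logarithmic axes. Suppose the plot climbs through a band of values in one place and descends through it in another. Then the widths of the two passages add up to at least the height of the band. Either passage may be instantaneous, but not both, however far apart they occur.

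**Example 2.** The ramp with slope $\tau^{-\gamma}$ on $[\tau_0,1]$ is attainable in the Bayes setting for every real $\gamma$. In the aware setting it is attainable exactly when $\gamma\le2$. For such $\gamma$, the function $\tau R(\tau)$ is non-decreasing, which implies (4). For $\gamma>2$, letting $s\uparrow\tau_0$ and $t=s'\downarrow\tau_0$ violates (4).

### 5.2 Consequences for the choice of threshold

**Corollary 10.** Fix any distribution in the aware setting.

(a) For $0<s<t<1$,
$$F(t)-F(s)\le F(1)\cdot\log\frac{t(1-s)}{s(1-t)}.$$

(b) For any $s,t\in I$, if $th_t<sh_s$ then $a_t\le a_s$.

Part (a) gives the figure of 13% in §1, whereas Example 1 reaches 100%. Its constant is sharp, as Example 2 shows with $\gamma=2$, $s=\tau_0$ and $t\downarrow s$. By (b), the acceptance rate of the disfavoured group moves in the same direction as $\tau F'(\tau)$. Thresholds can thus be compared, from that group's point of view, using the frontier alone.

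Under demographic parity, further observed groups produce no new curves. Suppose the smallest acceptance rate must be at least $\tau$ times the largest. Let $A_g(r)$ be the best utility from group $g$ at rate $r$. This is concave and Lipschitz, with a maximiser $r_g$. Up to a constant, the best utility with all rates in $[\tau b,b]$ is $A(\tau b)+B(b)$, where
$$A(r)=\sum_gA_g(\max\{r,r_g\}),\qquad B(r)=\sum_gA_g(\min\{r,r_g\}).$$
Both are concave, with $A$ non-increasing and $B$ non-decreasing. The frontier is therefore that of two groups, each uniform on $[0,1]$, with utility densities $A'$ and $B'$.

### 5.3 Relation to existing work

Economists know that a ratio mandate acts as a tax coupled to a subsidy (Holland et al., 2009), and that tightening it can reduce the favoured quantity (Amundsen and Mortensen, 2001). That mechanism underlies Corollary 10(b). It is absent for difference constraints, where group-aware optimal predictions are monotone in the slack (Nachum and Jiang, 2019). Proposition 9 identifies the exact restriction that the mechanism places on the cost curve.

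## 6 Conclusion and future work

For disparate impact, convexity of the frontier gives way to three successively stronger conditions: finite cross-ratio variation, the DC property, and the round-trip inequality.

Some questions remain. Our characterisations are up to vertical scale, and we have not found the largest attainable multiple of a given curve. The first two are exact for arcs, but do not classify every way the slope can degenerate at the ends of the active interval. We also do not know whether Bayes frontiers remain DC with three or more unobserved groups.

## References

- A. Agarwal, A. Beygelzimer, M. Dudík, J. Langford, H. Wallach. A reductions approach to fair classification. ICML, 2018.
- E. S. Amundsen, J. B. Mortensen. The Danish green certificate system: some simple analytical results. *Energy Economics* 23, 2001.
- L. Boveroux, M. Carvalho, A. Lodi, Q. Louveaux. On the complexity of linear programs with parametric constraint matrices. arXiv:2610.20422, 2026.
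- L. E. Celis, L. Huang, V. Keswani, N. K. Vishnoi. Classification with fairness constraints: a meta-algorithm with provable guarantees. FAT*, 2019.
- G. H. Hardy. Weierstrass's non-differentiable function. *Trans. AMS* 17, 1916.
- S. P. Holland, J. E. Hughes, C. R. Knittel. Greenhouse gas reductions under low carbon fuel standards? *AEJ: Economic Policy* 1, 2009.
- J. Hu, D. Sullivan. Topological conjugacy of circle diffeomorphisms. *Ergodic Theory Dynam. Systems* 17, 1997.
- A. Liang, J. Lu, X. Mu, K. Okumura. Algorithm design: a fairness-accuracy frontier. arXiv:2112.09975, 2021.
- A. K. Menon, R. C. Williamson. The cost of fairness in classification. arXiv:1705.09055, 2017.
- P. Milgrom, I. Segal. Envelope theorems for arbitrary choice sets. *Econometrica* 70, 2002.
- O. Nachum, H. Jiang. Group-based fair learning leads to counter-intuitive predictions. arXiv:1910.02097, 2019.
- H. Tang, L. Cheng, N. Liu, M. Du. A theoretical approach to characterize the accuracy-fairness trade-off Pareto frontier. arXiv:2310.12785, 2023.
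- M. Wilms, C. Heitz. Fairness vs performance: characterizing the Pareto frontier of algorithmic decision systems. FAccT, 2026.
- Y. Yang, Y. Huang, X. Chang. Bayes-optimal fair classification with multiple sensitive features. arXiv:2505.00631, 2025.
- X. Zeng, K. Jiang, G. Cheng, E. Dobriban. Bayes-optimal fair classification with linear disparity constraints via pre-, in-, and post-processing. arXiv:2402.02817, 2024.

## Appendix A. Proofs of results in main body

Each construction specifies $P_0$, $P_1$ and a signed measure $W$, with $U(f)=\int f\,dW$. Lemma 11 turns these into a distribution, up to a positive factor in $U$. In each construction some unconstrained maximiser has $a\le b$, as §2.2 requires.

**Proof of Lemma 1.** For any $s,t\in[0,1)$, condition (2) at $t$ and feasibility of $f_s$ give
$$U(f_t)\ge U(f_s)+\lambda_t(a_s-tb_s)\ge U(f_s)-\lambda_tb_s(t-s).$$
Hence $F(t)-F(s)\le\lambda_tb_s(t-s)$. Exchanging $s$ and $t$ gives the other bound. ∎

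**Proof of Lemma 2.** For any $g\in\mathcal F$, condition (2) gives
$$\lambda_\tau\big(a(g)-\tau b(g)\big)\le U(f_\tau)-U(g)\le\mathbb E|u|.\tag{5}$$
Taking $g\equiv1$ shows that $\lambda$ is locally bounded on $[0,1)$. By (3), $F$ is locally Lipschitz there. Any limit point of $(a_\tau,b_\tau,U(f_\tau))$ as $\tau\uparrow1$ is feasible at $\tau=1$. Since $F$ is non-decreasing, it is continuous at $1$.

Let $\tau\in I$. If $\lambda_\tau=0$, then $F(\tau)=0$. If $b_\tau=0$, then $f_\tau$ is feasible at $1$, so $F(\tau)=F(1)$. Both are excluded, and (2) gives $a_\tau=\tau b_\tau$. By (3), $\rho$ is non-decreasing and $F$ is strictly increasing on $I$.

Take $\sigma<\sigma'<\sigma''$ in $I$. For $\tau\in[\sigma,\sigma']$, (3) gives
$$\lambda_\tau\ge S(0,\tau)\ge F(\sigma),\qquad b_\tau\ge\frac{S(\tau,\sigma'')}{\lambda_{\sigma''}}\ge\frac{F(\sigma'')-F(\sigma')}{\lambda_{\sigma''}}.$$
Both bounds are positive, so arcs are regular by (3).

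For $r<s<t$ in $I$, (3) also gives
$$h_s\frac{\rho_r}{\rho_t}\le\frac{S(r,s)S(s,t)}{S(r,t)}\le h_s\frac{\rho_t}{\rho_r}.$$
At almost every $s\in I$, $\rho$ is continuous and $F$ has a positive derivative. Letting $r\uparrow s$ and $t\downarrow s$ there gives $F'(s)=h_s$. On an interval where $F$ is constant, $\lambda_sb_t=0$ for all $s<t$, so $h$ is positive at no more than one point. Thus $F'=h$ almost everywhere, and $F=\int h$. ∎

**Proof of Proposition 4.** (a) Apply (3) to the four chords, writing $i$ for $t_i$:
$$\frac{\rho_1}{\rho_4}=\frac{\lambda_1b_2\,\lambda_3b_4}{\lambda_3b_1\,\lambda_4b_2}\le e^{\chi}\le\frac{\lambda_2b_1\,\lambda_4b_3}{\lambda_1b_3\,\lambda_2b_4}=\frac{\rho_4}{\rho_1}.$$
Now sum $|\chi|$ over disjoint spans and use the monotonicity of $\rho$.

(b) Let $v(t)=\mathrm{CR}(H;[\tau_0,t])$, and let $E$ be the set of points of $(\tau_0,\tau_1)$ where $H$ is differentiable. By the definition of CR, $|\chi(s,t_2,t_3,t)|\le v(t)-v(s)$. For $s<t$ in $E$, letting $t_2\downarrow s$ and $t_3\uparrow t$ gives
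$$\left|\log\frac{H'(s)H'(t)}{S(s,t)^2}\right|\le v(t)-v(s).$$
On $E$, define $b=k\sqrt{H'e^{-v}}$ and $\lambda=k^{-1}\sqrt{H'e^{v}}$, with $k>0$ small enough that $b\le\frac12$. Both lie between positive constants. The last display is exactly (3) for these functions. With $g_\tau=H(\tau_1)-H(\tau)$, it reads
$$g_s+\lambda_tb_s(s-t)\le g_t\qquad(s,t\in E).\tag{6}$$

On three points, take $P_0=(1,0,0)$, $P_1=(0,\frac12,\frac12)$ and $W=(-K,K',-K')$, where $K=\sup\lambda$. For $\tau\in E$, set
$$f_\tau=(\tau b_\tau,\;b_\tau+e_\tau,\;b_\tau-e_\tau),\qquad e_\tau=\frac{g_\tau+K\tau b_\tau}{2K'}.$$
For large $K'$ these are classifiers, with $(a,b,U)=(\tau b_\tau,b_\tau,g_\tau)$. Let $\mathcal F$ be the closed convex hull of these classifiers and the constants.

At level $t\in E$, the Lagrangian in (2) equals $g_t$ at $f_t$. It is at most $g_t$ at every $f_s$ by (6), and at most $0\le g_t$ at the constants. So the optimal utility at level $t$ is $g_t$. The optimal utility is non-increasing in $\tau$ and lies in $[0,H(\tau_1)]$. Since $E$ is dense in $[\tau_0,\tau_1]$, it follows that $F=H$ on $[0,1]$. ∎

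**Proof of Lemma 5.** Let $d=1/\lambda_t-1/\lambda_s$. Since $f_\tau$ thresholds $u/\lambda_\tau+p_0-\tau p_1$ at zero, almost surely
$$(f_t-f_s)\big(d\,u-(t-s)p_1\big)\ge0.\tag{7}$$
If $d\le0$, this gives $f_t\le f_s$ on $\{u>0,\,p_1>0\}$. Hence $b_t^+\le b_s^+$, which is the claim in this case.

If $d>0$, it gives $f_t\le f_s$ on $\{u<0\}$, so $u(f_t-f_s)\ge0$ there. Together with (3), this yields
$$\mathbb E\big[u(f_t-f_s)\mathbf 1[u>0]\big]\le U(f_t)-U(f_s)\le-\lambda_sb_t(t-s).$$
Integrating (7) over $\{u>0\}$ now gives
$$(t-s)(b_t^+-b_s^+)\le-d\,\lambda_sb_t(t-s).$$
Since $d\,\lambda_s=\lambda_s/\lambda_t-1$, the claim follows. ∎

**Proof of Proposition 6.** The classifier $g=\mathbf 1[p_0>p_1]$ has $a(g)-\tau b(g)\ge\mathrm{TV}(P_0,P_1)$. Thus $\lambda_\tau\le L$ by (5), and $F$ is $L$-Lipschitz. Put
$$\Gamma(r)=\int_0^r\min\{1,L^2/z^2\}\,dz,\qquad\text{so that }\Gamma(\infty)=2L.$$
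For $s<t$ in $I$, the identity $h=\lambda^2/\rho$ gives
$$h_s-h_t=\int_{\rho_s}^{\rho_t}\frac{\lambda_s^2}{z^2}\,dz+(\lambda_s+\lambda_t)\,b_t\Big(\frac{\lambda_s}{\lambda_t}-1\Big).$$
Since $\lambda_s\le\min\{L,\rho_s\}$, the integral is at most $\Gamma(\rho_t)-\Gamma(\rho_s)$. By Lemma 5, the second term is at most $2L(b_s^+-b_t^+)$.

Define $V=\Gamma(\rho)-2Lb^+$ on $I$, with $V=-2L$ to the left of $I$ and $V=2L$ to the right. Set $h=0$ off $I$, which does not change its integral. Then $V$ is non-decreasing, and we have shown that $h+V$ is non-decreasing on $I$. Moreover, for $s\in I$,
$$0\le h_s=\int_{\rho_s}^\infty\frac{\lambda_s^2}{z^2}\,dz\le2L-\Gamma(\rho_s).$$
So $h+V$ lies in $[-2L,2L]$ on $I$, and is therefore non-decreasing on all of $[0,1]$. Its integral $F+\int V$ is convex. ∎

**Proof of Proposition 7.** We may assume $H\not\equiv0$. Write $\tau h(\tau)=\lambda_\tau a_\tau$ with $\lambda$ non-decreasing and $a$ non-increasing. After changing countably many values and rescaling the factors, $a$ is left-continuous and $a_{\tau_0}=\tau_0$. Put $b_\tau=a_\tau/\tau$.

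On the instance space $\{0\}\cup[\tau_0,\tau_1]$, define probability measures by
$$P_0([\tau,\tau_1])=a_\tau,\qquad P_0(\{0\})=1-\tau_0,\qquad P_1([\tau,\tau_1])=b_\tau.$$
By Fubini's theorem,
$$\int_{[\tau,\tau_1]}x\,dP_1=a_\tau+\int_\tau^{\tau_1}b_x\,dx.$$
Hence $x\,dP_1=dP_0+b_x\,dx$ on $[\tau_0,\tau_1]$. It follows that $dP_0=r\,dP_1$ there, with $0\le r(x)\le x$. Define
$$dW=\lambda_x\,(x-r(x))\,dP_1=h(x)\,dx\ \text{ on }[\tau_0,\tau_1],\qquad W(\{0\})=-\lambda_{\tau_1}.$$

Fix $\tau\in[\tau_0,\tau_1]$. The measure $W+\lambda_\tau(P_0-\tau P_1)$ is non-positive at $0$. Elsewhere, its density with respect to $P_1$ is
$$(\lambda_x-\lambda_\tau)(x-r(x))+\lambda_\tau(x-\tau).$$
This is non-negative for $x\ge\tau$ and non-positive for $x<\tau$. So $f_\tau=\mathbf 1[x\ge\tau]$ satisfies (2), and its utility is $H(\tau_1)-H(\tau)$. The classifier $f_{\tau_0}$ is an unconstrained maximiser, and $f\equiv0$ is always feasible. Therefore $F=H$ on $[0,1]$.

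For a DC ramp, $\log(\tau H'(\tau))$ has a version of bounded variation on $[\tau_0,\tau_1]$. Its Jordan decomposition supplies the required factorisation. The converse is Proposition 6. ∎

**Proof of Corollary 8.** (a) Piecewise linear ramps are DC, and approximate $H$ uniformly.

(b) Call the slope $h$, and note that $1\le h\le5$. Hardy (1916) proved that $\sum_k\alpha^k\cos(\beta^kx)$ has a finite derivative nowhere when $0<\alpha<1$ and $\alpha\beta\ge1$. So the continuous function $h$ does not have bounded variation, and the ramp is not DC.

Let $\Delta=t-s$. Bounding the error of the trapezoid rule term by term gives
$$\Big|S(s,t)-\frac{h(s)+h(t)}2\Big|\le\sum_k\min\{2^{1-k},2^k\Delta^2\}=O(\Delta).$$
Also $|h(t)-h(s)|\le\sum_k\min\{2^{1-k},\Delta\}=O(\sqrt\Delta)$. Hence the arithmetic and geometric means of $h(s)$ and $h(t)$ differ by $O(\Delta)$, and
$$S(s,t)=\sqrt{h(s)h(t)}\,e^{O(\Delta)}.$$
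The square roots cancel in $\chi$, leaving $|\chi|=O(t_4-t_1)$. Proposition 4(b) now applies. ∎

**Proof of Proposition 9 (necessity).** Write $U=U_0+U_1$, where $U_1$ is the contribution of $\{p_1>0\}$. Since $p_0p_1=0$, condition (2) says that $f_\tau$ separately maximises $U_0+\lambda_\tau a$ and $U_1-\tau\lambda_\tau b$. Adding the optimality inequalities at any two levels gives
$$(\lambda_t-\lambda_s)(a_t-a_s)\ge0,\qquad(t\lambda_t-s\lambda_s)(b_t-b_s)\le0.\tag{8}$$

Assume $F\not\equiv0$, and let $\tau_0\in(0,1)$ be its last zero. Then $f_{\tau_0}$ is an unconstrained maximiser, so we may take $\lambda_{\tau_0}=0$. It is infeasible at every higher level, so $a_{\tau_0}=\tau_0b_{\tau_0}>0$. For $\tau>\tau_0$ we have $\lambda_\tau>0$, and hence $a_\tau=\tau b_\tau\ge a_{\tau_0}>0$ by (2) and (8).

We claim that for $\tau_0\le s<t<1$,
$$b_t\le b_s\quad\text{and}\quad t\lambda_t\ge s\lambda_s.\tag{9}$$
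If either fails, (8) gives both $b_t\ge b_s$ and $t\lambda_t\le s\lambda_s$. The first implies $a_t>a_s$, so $\lambda_t\ge\lambda_s$ by (8). Then $t\lambda_t>s\lambda_s$, a contradiction.

Let $R(\tau)=\lambda_\tau a_\tau$ for $\tau\ge\tau_0$, and $R=0$ before. This is bounded by $L$, and $F=\int R\,d\sigma/\sigma$ by Lemma 2. Inequality (4) is trivial unless $t,s'>\tau_0$, and then it suffices to treat $s\ge\tau_0$.

By (8), either $\lambda_t\le\lambda_{s'}$ or $a_{s'}\le a_t$. Likewise, either $\lambda_s\ge\lambda_{t'}$ or $a_{t'}\ge a_s$. These facts give the outer inequalities below, and (9) gives the middle one:
$$\min\{R(t),R(s')\}\le a_t\lambda_{s'}\le\frac ts\frac{t'}{s'}\,a_s\lambda_{t'}\le\frac ts\frac{t'}{s'}\max\{R(s),R(t')\}.\qquad∎$$

**Proof of Proposition 9 (sufficiency).** We may assume $H\not\equiv0$. We factor $R$ into an acceptance rate and a multiplier, and then build a distribution with these as its optimal values.

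*Step 1: passage widths.* For real $z<z'$, with $\inf\emptyset=\infty$, define
$$\begin{aligned}
\mathrm{up}(z,z')&=\inf\{\log(t/s):s<t,\ R(s)\le e^z,\ R(t)\ge e^{z'}\},\\
\mathrm{down}(z,z')&=\inf\{\log(t/s):s<t,\ R(s)\ge e^{z'},\ R(t)\le e^{z}\}.
\end{aligned}$$
By (4), $\mathrm{up}(z,z')+\mathrm{down}(z,z')\ge z'-z$.

Both functions are superadditive. To see this, take $z<y<z'$ and a pair $(s,t)$ admissible for $\mathrm{up}(z,z')$. Let $\sigma=\inf\{r\in[s,t]:R(r)\ge e^y\}$. Arbitrarily close to $\sigma$ there are points $r\in(s,t]$ with $R(r)\ge e^y$, and points $r'\in[s,t)$ with $R(r')<e^y$. The pairs $(s,r)$ and $(r',t)$ show that
$$\mathrm{up}(z,y)+\mathrm{up}(y,z')\le\log(t/s).$$
The argument for down is symmetric.

*Step 2: the factorisation.* Let $\phi_n(0)=0$, and let $\phi_n$ be linear on each grid interval $J=[j/n,(j+1)/n]$, with increment $\min\{1/n,\mathrm{up}(J)\}$. Then $\psi_n(z)=z-\phi_n(z)$ has increment in $[0,\mathrm{down}(J)]$. By superadditivity, for all $z<z'$,
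$$\phi_n(z')-\phi_n(z)\le\mathrm{up}(z,z')+\tfrac2n,\qquad\psi_n(z')-\psi_n(z)\le\mathrm{down}(z,z')+\tfrac2n.$$
These functions are 1-Lipschitz, so a subsequence converges locally uniformly. The limits $\phi,\psi$ are continuous and non-decreasing. They sum to the identity, and satisfy the same bounds without the term $2/n$.

For a constant $k>0$, put $\alpha(r)=ke^{\phi(\log r)}$ and $\Lambda(r)=k^{-1}e^{\psi(\log r)}$, extended continuously to $r=0$. Then $\alpha(r)\Lambda(r)=r$, and for all $s<t$,
$$\alpha(R(t))\le\frac ts\,\alpha(R(s)),\qquad\Lambda(R(s))\le\frac ts\,\Lambda(R(t)).\tag{10}$$
Choose $s_0>0$ with $H(s_0)=R(s_0)=0$. Some $t>s_0$ has $R(t)>0$, so (10) forces $\alpha(0)>0$, and hence $\Lambda(0)=0$. Fix $k$ so that $\alpha(0)=s_0$. For $\tau\in[s_0,1)$, set
$$a_\tau=\alpha(R(\tau)),\qquad b_\tau=a_\tau/\tau,\qquad\lambda_\tau=\Lambda(R(\tau)).$$
By (10), $b$ is non-increasing from $b_{s_0}=1$, and $\tau\lambda_\tau$ is non-decreasing. Also $\lambda$ is bounded, and $a_\sigma<a_\tau$ implies $\lambda_\sigma\le\lambda_\tau$.

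*Step 3: the distribution.* Let $P_j$ be uniform on $\{j\}\times[0,1]$. With $\sup\emptyset=0$, give $W$ the bounded densities
$$w(0,z)=-\sup\{\lambda_\sigma:a_\sigma<z\},\qquad w(1,z)=\sup\{\sigma\lambda_\sigma:b_\sigma>z\}.$$
By Step 2, $w(0,z)+\lambda_\tau$ is non-negative for $z<a_\tau$ and non-positive for $z>a_\tau$. Similarly, $w(1,z)-\tau\lambda_\tau$ is non-negative for $z<b_\tau$ and non-positive for $z>b_\tau$.

So the classifier that accepts $z<a_\tau$ in group 0 and $z<b_\tau$ in group 1 satisfies (2). At $s_0$ it is an unconstrained maximiser, because $\lambda_{s_0}=0$. Since $\lambda_\tau b_\tau=R(\tau)/\tau$, Lemma 2 gives $F=H$. ∎

**Proof of Corollary 10.** (a) Let $g$ be optimal at level $1$, so that $a(g)\ge b(g)$. Put $\delta_j=\max U_j-U_j(g)\ge0$, so that $F(1)=\delta_0+\delta_1$. For $\tau\in I$, the two separate optimality conditions give
$$\delta_0\ge\lambda_\tau\big(a(g)-a_\tau\big),\qquad\delta_1\ge\tau\lambda_\tau\big(b_\tau-b(g)\big).$$
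Therefore
$$F(1)\ge\tau\delta_0+\delta_1\ge\tau\lambda_\tau(b_\tau-a_\tau)=\tau(1-\tau)h_\tau.$$
Since $h=0$ almost everywhere off $I$, integrating over $[s,t]$ gives the claim.

(b) If $a_t>a_s$, then $\lambda_t\ge\lambda_s$ by (8). Hence $th_t=\lambda_ta_t\ge\lambda_sa_s=sh_s$. ∎

## Appendix B. Helper results

**Lemma 11.** Fix $c\in(0,1)$ and probability measures $P_0,P_1$. Let $W$ be a signed measure with bounded density $w$ with respect to $Q=(P_0+P_1)/2$. For either fairness notion, there is a distribution with group laws $P_0,P_1$ and $U(f)=\kappa\int f\,dW$ for some $\kappa>0$. If $P_0\perp P_1$, its sensitive feature is a function of $X$.

*Proof.* Make $Y$ and $\bar Y$ conditionally independent given $X$, with $\mathbb P(\bar Y=1\mid X)=\frac12\,dP_1/dQ$. This probability is $0$ or $1$ when $P_0\perp P_1$. Let $\epsilon>0$ be small.

For demographic parity, take $X\sim Q$ and $\eta=c+\epsilon w$. Then $\kappa=\epsilon$.

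For equality of opportunity, take $\eta=c/(1-\epsilon w)$. Give $X$ the law $dM=\pi\,dQ/\eta$, where $\pi$ is the normalising constant. Then $X$ has law $Q$ given $Y=1$, so the group laws are $P_0,P_1$. Finally, $(\eta-c)\,dM=\pi\epsilon\,dW$, so $\kappa=\pi\epsilon$. ∎
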